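# The Cost of a Reliable Stochastic Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A line search adds little to the cost of a deterministic method. We determine what it costs when the objective can only be sampled and the steps must nevertheless be valid for the true function. Consider an $L$-smooth, $\mu$-strongly convex expected risk in unrestricted dimension, with gradient noise bounded by $\sigma$, and suppose that $\kappa=L/\mu$ and $B=\sigma^2/(\mu\varepsilon)$ are large. Accelerated stochastic gradient methods reach accuracy $\varepsilon$ with $\tilde O(\sqrt\kappa+B)$ sample evaluations. We study methods that sample gradients at their iterates and probe other points of a bounded region through sample values and slopes. If such a method satisfies the Armijo condition for the true objective, with a fixed positive constant, at all its steps with probability $9/10$, then it needs $\Omega(\sqrt\kappa\,B)$ evaluations. This holds for every choice of search directions and batch sizes. A progressive batching method, given the problem constants, attains the bound up to logarithmic factors. When the Armijo condition is relaxed by $\eta\le\varepsilon$ relative to the best value so far, the term $\sqrt\kappa\,B$ becomes $B\min\{\sqrt\kappa,\varepsilon/\eta\}$ in both bounds.

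## 1 Introduction

Quasi-Newton methods owe much of their robustness to the line search. In the deterministic setting this safeguard is almost free, and it is compatible with optimal rates of convergence. It is natural to want the same safeguard in machine learning, where the objective is an expectation and every evaluation is noisy.

Bollapragada et al. (2018b) pursued this goal by combining L-BFGS with growing batches and a backtracking search. They singled out a basic design problem: a stochastic line search sees only sampled values, yet it should decrease the true function with high probability. They proposed an initial steplength based on a variance estimate and found it effective in practice. Their convergence theory, however, uses a fixed steplength.

Sufficiently large batches will make a line search trustworthy, so the real question is one of cost. For the best stochastic gradient (SG) methods, the cost of ill-conditioning and the cost of noise are *added*. One might hope that good search directions and careful batch control would let a line search method do as well.

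We show that in the worst case they cannot. For a method whose Armijo steps are valid for the true objective, the two costs are *multiplied*. We also determine how much nonmonotonicity must be tolerated to remove the penalty.

### 1.1 Literature Review

Without any descent requirement, the multistage accelerated method of Ghadimi and Lan (2013) needs $O(\sqrt\kappa\log(\Delta_0/\varepsilon)+B)$ stochastic gradients under bounded variance, where $\Delta_0$ is the initial gap. The dependence on $\sqrt\kappa$ and on $B$ is optimal (Nemirovski and Yudin, 1983).

Growing batches were analyzed by Friedlander and Schmidt (2012) and by Byrd et al. (2012), whose work bound is of order $\kappa B$. Bollapragada et al. (2018a) introduced the inner product test. Jastrzębski (2026) shows that a terminating sample test cannot in general enforce the exact norm condition, and analyzes a rule based on past observations. These guarantees concern expected progress.

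Line searches with probabilistically accurate estimates were analyzed by Cartis and Scheinberg (2018) and Paquette and Scheinberg (2020). Berahas et al. (2021) and Jin et al. (2021) relax the Armijo condition by an additive tolerance, and Berahas et al. (2026) survey the oracle models involved. Jin et al. (2023) show that such methods essentially match the sample complexity lower bound for *nonconvex* problems. Vaswani et al. (2019) treat the interpolation regime, in which Galli et al. (2023) find nonmonotone searches beneficial. Wu et al. (2018) show on noisy quadratics that greedy steplengths can be far too short.

All of these works study particular algorithms. We are not aware of a lower bound covering every method with a valid line search and noisy trial evaluations. The closest in spirit is that of Arjevani (2017), who shows that other restrictions on an algorithm can rule out acceleration.

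Our proofs use several known ideas. Acceleration through a search toward an auxiliary point appears in Nesterov et al. (2021) and Hinder et al. (2020); see also Allen-Zhu and Orecchia (2017). Our budget rule is analyzed like the wealth of a bettor (Orabona and Pál, 2016). The lower bound hides random directions in high dimension (Woodworth and Srebro, 2016) and ends with a change of measure of the kind used for bandits (Kaufmann et al., 2016).

### 1.2 Contributions

We work in the oracle model of Section 2.1. The dimension is unrestricted, gradients are sampled only at iterates, and trial points in a bounded region return values and slopes. Under bounded gradient noise we prove the following.

1. Every method whose steps satisfy the true Armijo condition with high probability needs $\Omega(\sqrt\kappa\,B)$ evaluations, for a fixed positive Armijo constant. If the steps are only required not to increase the objective, it needs $\Omega(\kappa^{1/3}B)$.
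2. A progressive batching method that knows the problem constants satisfies the Armijo requirement with $\tilde O(\sqrt\kappa\,B)$ evaluations.
3. With a tolerance $\eta\le\varepsilon$, the noise term is $B\min\{\sqrt\kappa,\varepsilon/\eta\}$, up to logarithms, in both bounds.

For convex objectives with bounded level sets, the complexity without tolerance is of order $\varepsilon^{-5/2}$, compared with $\varepsilon^{-2}$ for SG. Under bounded variance, a polynomial penalty persists for $1\ll B\ll\kappa$ even if every individual loss is smooth and strongly convex.

## 2 A Reliable Progressive Batching Method

We consider

$$\min_x\; F(x)=\mathbb E[f(x;\xi)],\qquad \nabla F(x)=\mathbb E[\nabla f(x;\xi)].$$

Let $\mathcal P$ be the class of such problems, in all dimensions, for which $F$ is $\mu$-strongly convex, $\nabla F$ is $L$-Lipschitz, $F(0)-F^*\le\Delta_0$, and

$$\|\nabla f(x;\xi)-\nabla F(x)\|\le\sigma\quad\text{for all }x,\xi. \tag{1}$$

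Here $F^*=F(x^*)$ is the minimum value. Throughout, $\kappa=L/\mu$ and $B=\sigma^2/(\mu\varepsilon)$. The letters $c$ and $C$ denote positive absolute constants, and $1/0=\infty$. A tilde hides factors polylogarithmic in $\kappa$, $\Delta_0/\varepsilon$ and $1/\delta$.

### 2.1 Reliable Line Searches

A *line search method* starts at $x_0=0$ and accesses independent samples $\xi_1,\xi_2,\dots$ only through evaluations. It may reuse a sample as often as it likes. It performs three kinds of operations, each at unit cost.

- **Gradient evaluation.** Obtain $f(x;\xi_j)$ and $\nabla f(x;\xi_j)$, where $x$ is the current iterate or an earlier one.
- **Trial evaluation.** For any point $x$ and vector $e$, obtain $f(x;\xi_j)$ and the slope $e^T\nabla f(x;\xi_j)$.
- **Step.** Declare any point to be the next iterate.

Each operation is an arbitrary randomized function of the history. We require only that all points lie in a ball about the origin. Its radius may depend on every parameter except the dimension.

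The model covers backtracking and Wolfe searches along quasi-Newton, conjugate gradient or momentum directions, under any batch size rule. In particular, it includes all the evaluations made by the algorithm of Bollapragada et al. (2018b).

Fix $c_1\in[0,1/4]$ and $\eta\ge0$. The condition of interest is

$$F(x_{i+1})\le \min_{j\le i}F(x_j)+c_1\nabla F(x_i)^T(x_{i+1}-x_i)+\eta. \tag{2}$$

For convex $F$ and $\eta=0$, imposing (2) at all steps is the same as imposing the usual Armijo condition on $F$. If also $c_1=0$, it says only that $F$ never increases.

**Definition 2.1.** A method is *$(c_1,\eta,\delta)$-reliable* on a class if, on every problem of the class, all its steps satisfy (2) with probability at least $1-\delta$. Its *cost* is the least $n$ such that, on every problem of the class, it produces an iterate with $F(x_i)-F^*\le\varepsilon$ within $n$ operations with probability at least $9/10$.

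The probability refers to the whole run. A requirement on each step separately would be vacuous, since any method can insert steps of length zero at random.

### 2.2 Sample Size Selection

Our method runs $J=\lceil\log_2(\Delta_0/\varepsilon)\rceil$ phases, each of which halves a bound on the optimality gap. Phase $j=0,\dots,J-1$ uses

$$\Delta=2^{-j}\Delta_0,\qquad R=4\sqrt{\Delta/\mu},\qquad \beta=\frac{\eta}{8J}.$$

The number $R$ bounds the diameter of the set $\{F\le F^*+2\Delta\}$. The other parameters of the phase are

$$T=\Big\lceil 30R\sqrt{L/\Delta}\,\Big\rceil,\quad \gamma=\frac{40}{T},\quad \omega=\frac{\Delta}{200},\quad \zeta=\omega\max\Big\{1,\sqrt{\tfrac{\beta}{\gamma\Delta}}\Big\},\quad \rho=\frac{\zeta}{2R}.$$

A phase may make at most $E=\lceil C_0T\log^2T\rceil$ estimates of slopes or gradients, where $C_0$ is a large absolute constant. Each estimate is an average over a fresh batch of size

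$$|S|=\big\lceil 2\sigma^2\ell/\rho^2\big\rceil,\qquad \ell=\log(4EJ/\delta). \tag{3}$$

We call the phase *relaxed* if $\beta\ge\gamma\Delta$ and *strict* otherwise. Up to rounding, the batch size doubles from one strict phase to the next. It stops growing once the phases become relaxed.

### 2.3 The Line Search

The method keeps the current iterate $x$ and an auxiliary point $v$. Let

$$p(\tau)=\nabla F\big(x+\tau(v-x)\big)^T(v-x),$$

and let $\hat p(\tau)$ be its batch estimate, obtained from trial evaluations. Given the latest estimate $\hat p(0)$, the procedure $\mathrm{Search}(\bar\tau,p_-,p_+)$ works as follows.

1. If $\hat p(0)\ge p_-$, return $0$.
2. Otherwise, if $\hat p(\bar\tau)\le p_+$, return $\bar\tau$.
3. Otherwise bisect $[0,\bar\tau]$, keeping a left endpoint with estimate below $p_-$ and a right endpoint with estimate above $p_+$. Return the first midpoint whose estimate lies in $[p_-,p_+]$.

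### 2.4 The Ascent Budget

In a relaxed phase the batches are too small to determine the sign of every slope that matters, so some steps may go uphill. We control them with a budget $b\le\beta$. The longest permitted step is proportional to $b$, and the estimated ascent is subtracted from $b$ afterwards. Uphill steps therefore shorten later steps, while downhill steps restore the budget.

### 2.5 The Complete Algorithm

**Algorithm 1.** Set $x\leftarrow0$. For each phase $j=0,\dots,J-1$, let $X$ be the ball of radius $R$ about the current $x$, set $v\leftarrow x$ and $b\leftarrow\beta$, and repeat the following $T$ times.

1. While $s:=-\hat p(0)>12\zeta$: set $\tau\leftarrow\mathrm{Search}(1,-3s/4,-s/2)$ and $x\leftarrow x+\tau(v-x)$.
2. Set $d\leftarrow v-x$. Set $\tau\leftarrow\mathrm{Search}(\gamma b/\beta,\zeta,4\zeta)$ in a relaxed phase, and $\tau\leftarrow0$ in a strict one. Set $x\leftarrow x+\tau d$.
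3. Compute a batch gradient $g$ at $x$.
4. Set $b\leftarrow\min\{\beta,\;b-\tau(g^Td+\omega)\}$ and $v\leftarrow\Pi_X(v-\alpha g)$, where $\alpha=R/(3\sqrt{L\Delta})$ and $\Pi_X$ is the projection onto $X$.
5. If $\|g\|\ge3\rho$, set $x\leftarrow x-g/(2L)$.

The method halts if a step would leave $X$, if a phase would exceed $E$ estimates, or if $b\le0$ in a relaxed phase. With probability at least $1-\delta$ none of these occurs.

The analysis is unchanged if further valid Armijo steps, for example along L-BFGS directions, are inserted before Line 1. Only their cost has to be added.

## 3 Complexity Analysis

We begin with the guarantee for Algorithm 1.

**Theorem 3.1.** *Let $c_1\in[0,1/4]$, $0\le\eta\le\varepsilon<\Delta_0$ and $0<\delta\le1/10$. On every problem in $\mathcal P$, with probability at least $1-\delta$, all steps of Algorithm 1 satisfy (2) and its final iterate has $F(x)-F^*\le\varepsilon$. The number of operations is at most*

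$$C\log^2(2\kappa)\Big[J\sqrt\kappa+B\min\Big\{\sqrt\kappa,\frac{J^2\varepsilon}{\eta}\Big\}\log\frac{J\kappa}{\delta}\Big].$$

The proof is in Appendix A. Our main result is that the dependence on the noise cannot be improved beyond logarithmic factors when $c_1>0$.

**Theorem 3.2.** *Let $c_1\in[0,1/4]$, $0\le\eta\le\varepsilon\le\Delta_0/20$, $0<\delta\le1/10$ and $\kappa,B\ge C$. Every $(c_1,\eta,\delta)$-reliable line search method on $\mathcal P$ has cost at least*

$$c\,B\,\min\Big\{\max\{\sqrt{c_1\kappa},\,\kappa^{1/3}\},\;\frac{\varepsilon}{\eta}\Big\}\log\frac1\delta .$$

*If $B\le\kappa$, the bound also holds on the subclass in which every $\nabla f(\cdot\,;\xi)$ is $L$-Lipschitz.*

**Corollary 3.3.** *Fix $c_1\in(0,1/4]$. Under the hypotheses of Theorem 3.2, the least cost of a reliable method is*

$$\tilde\Theta\Big(\frac{\sigma^2}{\mu\varepsilon}\min\Big\{\sqrt\kappa,\frac\varepsilon\eta\Big\}\Big)$$

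*whenever $\eta\le\varepsilon B/\sqrt\kappa$. In particular it is $\tilde\Theta(\sqrt\kappa\,B)$ for $\eta=0$. For $\eta>\varepsilon B/\sqrt\kappa$ it is $\tilde O(\sqrt\kappa)$, as in the absence of noise.*

Thus a tolerance below $\varepsilon/\sqrt\kappa$ gains at most logarithmic factors. Above that level the noise term falls like $\sigma^2/(\mu\eta)$, and at $\eta=\varepsilon$ the complexity of accelerated SG is recovered.

The proof of Theorem 3.2 is in Appendix B. It uses a valley with many bends, about $\sqrt\kappa$ of them when $\eta=0$ and $c_1$ is fixed. Each bend turns into a new hidden direction. Until an iterate reaches a bend, trial evaluations see only a wall there. The curvature of that wall allows us to add a small bump just in front of it without losing convexity. A step onto the bump increases $F$, and a step far past it runs into the wall, which (2) permits only at a small fraction of the bends. A reliable method must therefore test for the bump at most bends. Each test takes order $B$ evaluations, and no evaluation serves two bends.

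We next remove strong convexity.

**Theorem 3.4.** *In the definition of $\mathcal P$, replace strong convexity by the assumptions that $F$ is convex and that $\{F\le F^*+2\Delta_0\}$ has diameter at most $R$, where $\Delta_0\le LR^2/200$. Let Algorithm 1 use this $R$ in every phase. Then the bounds of Theorems 3.1 and 3.2 hold, under the same conditions, with $\kappa=LR^2/\varepsilon$ and $B=\sigma^2R^2/\varepsilon^2$. For fixed $c_1>0$ and $\eta=0$, the least cost is therefore*

$$\tilde\Theta\big(\sigma^2\sqrt L\,R^3\,\varepsilon^{-5/2}\big).$$

The individual losses used for Theorem 3.2 may be nonconvex. The last result shows that a polynomial penalty does not depend on this.

**Theorem 3.5.** *In the definition of $\mathcal P$, replace (1) by $\mathbb E\|\nabla f(x;\xi)-\nabla F(x)\|^2\le\sigma^2$, and require every $f(\cdot\,;\xi)$ to be $\mu$-strongly convex with $L$-Lipschitz gradient. Let $c_1\in(0,1/4]$, $\varepsilon\le\Delta_0/20$, $0<\delta\le1/10$ and $C/c_1\le B\le\kappa$. Every $(c_1,0,\delta)$-reliable line search method on this class has cost at least $c\sqrt{\kappa B}\,\log(1/\delta)$.*

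At $B=\sqrt\kappa$ this bound is of order $\kappa^{3/4}$, whereas accelerated SG needs $\tilde O(\kappa^{1/2})$ evaluations.

## 4 Final Remarks

A stochastic line search can be made valid for the true objective, and progressive batching does so at nearly the least possible cost. That cost can exceed the cost of accelerated SG by a factor of order $\sqrt\kappa$. No quasi-Newton matrix or batch size test avoids this in the worst case. A faster method must tolerate increases of the objective, use full gradients at points it does not accept, or exploit additional structure such as low dimension.

Our lower bounds do not apply to descent in expectation, and Algorithm 1 needs the problem constants. Two quantitative questions also remain open. For $c_1=\eta=0$, the optimal factor multiplying $B$ lies between $\kappa^{1/3}$ and $\kappa^{1/2}$. For individually convex and smooth losses, we have no upper bound matching Theorem 3.5.

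## A Analysis of Algorithm 1

We first analyze one phase, under the following assumptions.

**Assumptions A.1.** The function $F$ is convex with $L$-Lipschitz gradient, and (1) holds. The phase starts at a point with $F(x)-F^*\le\Delta$, the set $\{F\le F^*+2\Delta\}$ has diameter at most $R$, and $0\le\beta\le\Delta/8$.

This level set lies in $X$ and contains the ball of radius $2\sqrt{\Delta/L}$ about $x^*$. Hence $LR^2\ge16\Delta$, and the definitions give

$$120\le T\le31R\sqrt{L/\Delta},\qquad \gamma\le\tfrac13,\qquad 4LR^2\le T^2\zeta,\qquad \zeta^2\le10^{-6}\,T\Delta^2. \tag{4}$$

In a relaxed phase we also have

$$\gamma\zeta\le\beta/200,\qquad \gamma\zeta^2/\beta=\omega/200. \tag{5}$$

For iteration $k=1,\dots,T$, let $v_k$ and $b_k$ be the values of $v$ and $b$ at its start. Let $d_k$, $\tau_k$ and $g_k$ be the quantities in Lines 2 and 3, and let $y_k$ be the iterate after Line 2. Put

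$$p_k=\nabla F(y_k)^Td_k,\qquad q_k=g_k^Td_k,\qquad e_k=\nabla F(y_k)-g_k .$$

In a relaxed phase let $r_k=\tau_k\beta/(\gamma b_k)\in[0,1]$ be the fraction of the permitted step that is taken. In a strict phase let $r_k=1$.

**Lemma A.2.** *With probability at least $1-\delta/J$, the following hold until the phase ends or the method halts.*

*(a) Every gradient estimate has error at most $\rho$, and every slope estimate has error at most $\zeta$.*

*(b) $\sum_{k=i}^{j}\tau_k(p_k-q_k-\omega)\le\beta$ for all $i\le j$.*

*(c) $\sum_k e_k^T(v_k-r_kd_k-x^*)\le\zeta\sqrt T$, where the sum is over all iterations performed.*

*Proof.* We use Hoeffding's inequality in Hilbert space (Pinelis, 1994). It states that an average of $|S|$ independent centered vectors of norm at most $\sigma$ exceeds $\rho$ in norm with probability at most $2\exp(-|S|\rho^2/(2\sigma^2))$. By (3) this is at most $2e^{-\ell}$. Since $\|v-x\|\le2R$, (a) fails with probability at most $2Ee^{-\ell}$.

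Let $w$ be a vector of norm at most $2R$ that is determined before the batch for $g_k$ is drawn. Hoeffding's lemma gives, conditionally on the past,

$$\mathbb E\exp(\theta e_k^Tw)\le\exp\big(\theta^2\zeta^2/(4\ell)\big)\qquad\text{for all real }\theta. \tag{6}$$

Statement (b) is trivial in a strict phase. In a relaxed phase, take $w=d_k$ and $\theta=\tau_k\ell/\beta$. Since $\tau_k\le\gamma$, (5) shows that the exponent on the right of (6) is at most $\theta\omega$. For each $i$, the process

$$\exp\Big(\frac\ell\beta\sum_{k=i}^j\tau_k(p_k-q_k-\omega)\Big),\qquad j\ge i,$$

is therefore a nonnegative supermartingale with mean at most one. It exceeds $e^\ell$ with probability at most $e^{-\ell}$, so (b) fails with probability at most $Te^{-\ell}$.

Finally, $v_k-r_kd_k$ and $x^*$ both lie in $X$. By (6) and Chernoff's bound, (c) fails with probability at most $e^{-\ell}$. The total is at most $4Ee^{-\ell}=\delta/J$. ∎

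**Lemma A.3.** *On the event of Lemma A.2, the method does not halt during the phase, and the following hold.*

*(a) Each step in Lines 1 and 5 is a descent step satisfying the Armijo condition for $F$ with constant $1/4$. A step in Line 5 decreases $F$ by at least $\|g_k\|^2/(5L)$.*

*(b) $p_k\ge-13\zeta$ and $p_k\ge r_kp_k$. If $\tau_k>0$, then $|q_k+\omega|\le14\zeta$.*

*(c) No iterate of the phase has a value more than $2\beta$ above that of an earlier iterate of the phase. Moreover $-\Delta\le\sum_{k=1}^T\tau_kp_k\le2\beta$.*

*Proof.* We establish the claims about individual steps up to any halting time, and deduce from them that no halt occurs.

*The search.* Every call has $p_+-p_-\ge3\zeta$. During bisection, the true slopes at the two endpoints therefore differ by more than $\zeta$. The function $p$ is $4LR^2$-Lipschitz, so by (4) a call ends after $O(\log T)$ estimates. Its output satisfies

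$$\tau>0\ \Rightarrow\ p(\tau)\le p_++\zeta,\qquad\qquad \tau<\bar\tau\ \Rightarrow\ p(\tau)\ge p_--\zeta. \tag{7}$$

*Line 1.* Here $\zeta<s/12$, so $p(0)\in[-13s/12,-11s/12]$. The search returns $\tau>0$, and (7) gives $p(\tau)\le-5s/12$. By convexity, the change in $F$ is at most $\tau p(\tau)\le\frac5{13}\tau p(0)$. This proves (a) for Line 1.

If $\tau=1$, then $x=v$ and the loop ends. Otherwise $p(\tau)\ge-5s/6$, so the next initial slope $(1-\tau)p(\tau)$ has magnitude at most $\frac{10}{11}|p(0)|$. Initially $|p(0)|\le4LR^2\le T^2\zeta$, and a pass requires $|p(0)|>11\zeta$. The loop thus ends after $O(\log T)$ passes, with

$$p(0)\ge-13\zeta. \tag{8}$$

In particular, the limit of $E$ estimates is respected if $C_0$ is large enough.

*Line 5.* The step $u=-g_k/(2L)$ satisfies $-\nabla F(y_k)^Tu\ge\|g_k\|^2/(3L)$ and $\frac L2\|u\|^2=\|g_k\|^2/(8L)$. So $F$ decreases by at least $\frac58|\nabla F(y_k)^Tu|\ge\|g_k\|^2/(5L)$.

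*Line 2.* Since $p$ is nondecreasing, (8) gives $p_k\ge-13\zeta$. By (7), $r_k<1$ implies $p_k\ge0$, and $\tau_k>0$ implies $p_k\le5\zeta$. Together with $|p_k-q_k|\le\zeta$ and $0<\omega\le\zeta$, this proves (b).

In a relaxed phase, the budget update can be written as

$$b_{k+1}=\min\{\beta,\,b_k(1-Z_k)\},\qquad Z_k=\frac\gamma\beta\, r_k(q_k+\omega),\qquad |Z_k|\le\frac{14\gamma\zeta}\beta\le\frac12. \tag{9}$$

Hence the budget stays positive.

*Total ascent.* Line 4 gives $\tau_k(q_k+\omega)\le b_k-b_{k+1}$. By Lemma A.2(b),

$$\sum_{k=i}^j\tau_kp_k\le\beta+b_i-b_{j+1}\le2\beta .$$

By convexity, Line 2 changes $F$ by at most $\tau_kp_k$, and all other steps decrease $F$. This proves the upper bounds in (c). It also shows that every proposed iterate has $F\le F^*+\Delta+2\beta$ and so lies in $X$. Thus no halt occurs. Finally, the last iterate has value between $F^*$ and $F^*+\Delta+\sum_k\tau_kp_k$, which gives the lower bound in (c). ∎

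The next lemma shows that the budget rule does not obstruct acceleration.

**Lemma A.4.** *On the event of Lemma A.2, $\sum_{k=1}^Tr_kq_k\ge-T\Delta/10$.*

*Proof.* In a strict phase, $q_k\ge-14\zeta=-0.07\Delta$ for all $k$.

In a relaxed phase, let $o_k=b_k(1-Z_k)-b_{k+1}\ge0$ be the amount discarded by the minimum in (9). Lemmas A.2(b) and A.3(c) give

$$\sum_ko_k=b_1-b_{T+1}-\sum_k\tau_k(q_k+\omega)\le2\beta-\sum_k\tau_kp_k\le2\Delta .$$

Since $o_k>0$ only if $b_{k+1}=\beta$, and $|Z_k|\le1/2$,

$$-Z_k-Z_k^2\le\log(1-Z_k)=\log\frac{b_{k+1}+o_k}{b_k}\le\log\frac{b_{k+1}}{b_k}+\frac{o_k}\beta .$$

Sum over $k$, use $b_{T+1}\le b_1$, and multiply by $\beta/\gamma$. With (5) and (9) we obtain

$$\sum_kr_k(q_k+\omega)\ge-196\,T\,\frac{\gamma\zeta^2}\beta-\frac{2\Delta}\gamma\ge-T\omega-\frac{T\Delta}{20}.$$

Therefore $\sum_kr_kq_k\ge-2T\omega-T\Delta/20\ge-T\Delta/10$. ∎

**Lemma A.5.** *On the event of Lemma A.2, the phase ends with $F(x)-F^*\le\Delta/2$.*

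*Proof.* By Lemma A.3, the steps in Line 5 decrease $F$ by at most $\Delta+2\beta$ in total. Iterations without such a step have $\|g_k\|<3\rho$. Using (4),

$$\sum_k\|g_k\|^2\le5L(\Delta+2\beta)+9T\rho^2\le9L\Delta .$$

Summing the inequalities $\|v_{k+1}-x^*\|^2\le\|v_k-\alpha g_k-x^*\|^2$ gives

$$\sum_kg_k^T(v_k-x^*)\le\frac{R^2}{2\alpha}+\frac{9\alpha L\Delta}2=3R\sqrt{L\Delta}\le\frac{T\Delta}{10}. \tag{10}$$

Since $v_k-y_k=(1-\tau_k)d_k$ and $p_k\ge r_kp_k$, convexity yields

$$
\begin{aligned}
F(y_k)-F^*&\le\nabla F(y_k)^T(v_k-x^*)-(1-\tau_k)p_k\\
&\le g_k^T(v_k-x^*)-r_kq_k+e_k^T(v_k-r_kd_k-x^*)+\tau_kp_k .
\end{aligned}
$$

Average over $k$, and apply (10) and Lemmas A.4, A.2(c) and A.3(c):

$$\min_kF(y_k)-F^*\le\frac\Delta{10}+\frac\Delta{10}+\frac\zeta{\sqrt T}+\frac{2\beta}T\le\frac\Delta4 .$$

The final value exceeds this minimum by at most $2\beta\le\Delta/4$. ∎

**Proof of Theorem 3.1.** Every phase has $\Delta>\varepsilon$, so $\beta\le\Delta/8$. By induction and Lemma A.5, with probability at least $1-\delta$ all phases satisfy Assumptions A.1 and the conclusions of Lemma A.2. The final gap is then at most $2^{-J}\Delta_0\le\varepsilon$.

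On this event, every iterate has a value at most $2J\beta=\eta/4$ above every earlier value. Together with Lemma A.3(a), this gives (2) for the steps in Lines 1 and 5. For a nonzero step in Line 2, (5) and (8) show that the Armijo term in (2) is at least $-13\gamma\zeta/4\ge-\beta$. So (2) holds for these steps too.

A phase uses $O(E|S|)$ operations. By (3) this is

$$O\Big(\log^2T\,\Big[T+\ell\,\frac{\sigma^2R^2}{\Delta^2}\min\Big\{T,\frac\Delta\beta\Big\}\Big]\Big). \tag{11}$$

Here $R^2=16\Delta/\mu$ and $T=\lceil120\sqrt\kappa\,\rceil$. The sum of $1/\Delta$ over the phases is at most $2/\varepsilon$, and the sum of $1/\beta$ is $8J^2/\eta$. Summing (11) completes the proof. ∎

## B Lower Bounds

We work in normalized units and rescale in Section B.4.

### B.1 The Hard Problems

Fix a smooth probability density $\psi$ that is supported in $[0,1]$ and symmetric about $1/2$. Define

$$\phi(u)=\int(u-\theta)_+\,\psi(\theta)\,d\theta,$$

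$$h(u)=\phi(u+1)-2\phi(u)+\phi(u-1)=\int(1-|u-\theta|)_+\,\psi(\theta)\,d\theta .$$

The function $\phi$ is smooth, convex and nonnegative. It vanishes for $u\le0$, and $\phi(u)\ge u-1/2$. The bump $h$ is supported in $[-1,2]$, and

$$|h'|\le1,\qquad h\ge\tfrac14\ \text{ on }[-\tfrac14,1].$$

The last bound holds because $\int|u-\theta|\psi(\theta)\,d\theta\le3/4$ on that interval.

Consider the two convex functions

$$P(u,z)=3\phi(u-z)+\phi(u-3z),\qquad Q(u,z)=\phi(u)+3\phi(u-2z).$$

The wall $P$ can be avoided by increasing $z$, whereas $Q$ contains a wall that cannot. Their difference is a third finite difference:

$$\Gamma(u,z):=Q-P=z^3\int_{[0,1]^3}\phi'''\big(u-z(\theta_1+\theta_2+\theta_3)\big)\,d\theta .$$

Fix a smooth $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $0<r\le1/12$, put $\Gamma_r(u,z)=\chi(z/r)\Gamma(u,z)$. Because of the factor $z^3$, the function $\Gamma_r$ and its derivatives of order at most two are bounded by $Cr$.

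Let $m\ge1$ be an integer, let $K\ge2$, and set $\lambda=1/1440$ and $\nu=\lambda/(72m)$. Call vectors $a_1,\dots,a_m\in\mathbb R^d$ *regular* if the eigenvalues of their Gram matrix lie in $[m/2,2m]$. For $x=(t,y)\in\mathbb R\times\mathbb R^d$, write

$$u_k=t-4k+2,\qquad z_k=a_k^Ty,$$

and define

$$G(x)=\nu\|x\|^2-\lambda t+K\sum_{k=1}^mP(u_k,z_k),$$

$$G_{k,\theta}(x)=G(x)+\theta\,h(u_k)+K(\Gamma-\Gamma_r)(u_k,z_k),\qquad0\le\theta\le K/2 .$$

We call the $k$th term of the sum *bend $k$*. The bumps $h(u_1),\dots,h(u_m)$ have disjoint supports.

**Lemma B.1.** *There is an $r\in(0,1/12]$, depending only on $m$ and $K$, such that the following hold for all regular $a_1,\dots,a_m$.*

*(a) $G_{k,\theta}=G+\theta h(u_k)$ wherever $|z_k|\le r$.*

*(b) $G$ and all $G_{k,\theta}$ are $\nu$-strongly convex, have $CKm$-Lipschitz gradients, and vanish at the origin. Moreover $G\ge-18\lambda m$ and $G_{k,\theta}\ge-19\lambda m$.*

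*(c) If $G(x)-G^*\le\lambda m$, then $t\ge5m$.*

*Proof.* Part (a) holds because $\Gamma_r=\Gamma$ for $|z|\le r$.

For (b), observe that $G_{k,\theta}$ is obtained from $G$ by replacing bend $k$ with

$$(K-2\theta)\phi(u_k)+\theta\phi(u_k+1)+\theta\phi(u_k-1)+3K\phi(u_k-2z_k)-K\Gamma_r(u_k,z_k).$$

The first four terms are convex and nonnegative. The last is bounded by $CKr$, and its Hessian in $x$ is bounded by $CKmr$. Choose $r$ so that these bounds are at most $\lambda m$ and $\nu$. The function $\nu\|x\|^2-\lambda t$ is $2\nu$-strongly convex with minimum $-18\lambda m$. This gives the strong convexity and the lower bounds.

The Lipschitz bound follows from the boundedness of $\phi''$ and from $\sum_k(a_k^Ty)^2\le2m\|y\|^2$. At the origin $u_k\le-2$ and $z_k=0$, so all terms vanish.

For (c), regularity provides a $y$ with $z_k=12m$ for all $k$ and $\|y\|^2\le2(12m)^2$. All bends vanish at $\bar x=(12m,y)$, so

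$$G^*\le G(\bar x)\le3\nu(12m)^2-12\lambda m=-6\lambda m .$$

If $G(x)-G^*\le\lambda m$, then $-\lambda t\le G(x)\le-5\lambda m$. ∎

Let $\pi_0$ and $\pi_1$ be finitely supported distributions on $\mathbb R$ with means $0$ and $1$. A sample is a vector $\xi=(\xi^1,\dots,\xi^m)$ with independent coordinates. We define $m+1$ problems.

- **Problem $0$.** All coordinates have law $\pi_0$, and $f=G+\sum_j\xi^jh(u_j)$. The objective is $G$.
- **Problem $k$**, for $1\le k\le m$. Coordinate $k$ has law $\pi_1$, the others have law $\pi_0$, and $f=G_{k,0}+\sum_j\xi^jh(u_j)$. The objective is $G_{k,1}$.

Where $|z_k|<r$, Problems $0$ and $k$ have the same sample functions and differ only in the law of $\xi^k$.

### B.2 A Valid Run Meets Most of the Bumps

Let $F$ be any convex function. Put $M_i=\min_{j\le i}F(x_j)$ and

$$D_i=F(x_{i+1})-F(x_i)-\nabla F(x_i)^T(x_{i+1}-x_i)\ge0 .$$

Since $F(x_i)\ge M_i$, condition (2) implies $(1-c_1)(F(x_{i+1})-M_i)\le\eta-c_1D_i$. Hence

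$$F(x_{i+1})\le M_i-c_1D_i+2\eta. \tag{12}$$

Given a sequence of iterates, let $i_k$ be the first index at which $u_k>-1/4$, and set $i_0=0$. We say that the step to $x_{i_k}$ *opens* bend $k$.

**Lemma B.2.** *Let $a_1,\dots,a_m$ be regular, $\eta\le1/32$ and $K\ge\min\{1/c_1,m\}$. Suppose that a sequence starting at the origin satisfies (2) for $G$, opens all bends, and has $|z_k(x_i)|<r$ whenever $i\le i_k$. Then for at least $3m/4$ indices $k$,*

$$G_{k,1}(x_{i_k})\ge G_{k,1}(x_{i_{k-1}})+\tfrac18. \tag{13}$$

*Proof.* By Lemma B.1(b), the running minimum $M_i$ of $G$ falls by at most $18\lambda m=m/80$ in total.

Say that bend $k$ is *overshot* if $u_k(x_{i_k})>1$. In that case $P(u_k,z_k)\ge4\phi(3/4)\ge1$ at $x_{i_k}$, while $P(u_k,z_k)$ and its gradient vanish at the preceding iterate. We claim that at most $m/40$ bends are overshot.

If $K\ge m$, an overshoot gives $G(x_{i_k})\ge m-m/80>2\eta$. This contradicts (12), since $G(x_0)=0$.

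If $K\ge1/c_1$, consider a step that overshoots $q\ge1$ bends. Since $G$ is a sum of convex terms, this step has $D_i\ge Kq$. By (12) it lowers the running minimum by at least $q-1/16\ge q/2$. The claim follows in this case too.

Next, (12) gives $G(x_i)\le M_i+1/16$ for all $i$. If $G(x_{i_{k-1}})-G(x_{i_k})>1/8$, the running minimum therefore falls by at least $1/16$ between $i_{k-1}$ and $i_k$. This happens for at most $m/5$ indices $k$.

Discard these indices, together with those for which bend $k$ or bend $k-1$ is overshot. At most $m/5+m/20=m/4$ indices are discarded. For each remaining $k$ we have $u_k(x_{i_{k-1}})\le-2$ and $u_k(x_{i_k})\in(-1/4,1]$. So $h(u_k)$ rises by at least $1/4$ between the two iterates, while $G$ falls by at most $1/8$. Lemma B.1(a) now gives (13). ∎

### B.3 Each Bump Must Be Tested Separately

**Lemma B.3.** *Let $\eta\le1/32$, $\delta\le1/10$ and $K\ge\max\{2,\min\{1/c_1,m\}\}$. Suppose that, for every $d$ and all regular $a_1,\dots,a_m$, a line search method is $(c_1,\eta,\delta)$-reliable on Problems $0,\dots,m$. Suppose also that on Problem $0$ it reaches accuracy $\lambda m$ within $n$ operations with probability at least $9/10$. Then*

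$$n\ge\frac{m\log(1/\delta)}{56\,\mathrm{KL}(\pi_0\|\pi_1)} .$$

*Proof.* Draw $a_1,\dots,a_m$ independently from $N(0,\frac md I_d)$. They are regular with probability tending to one as $d\to\infty$. Let $D$ be the radius of the ball that contains the method's points.

*Step 1: a simulated run.* Run the method for $n$ operations, answering with the sample functions $G+\sum_j\xi^jh(u_j)$, except that gradient evaluations omit the bends that have not yet been opened. Write $\mathbb P_k$ for the law of this simulation when the samples are distributed as in Problem $k$.

Call an operation *clean* if the point it names has $|z_j|<r$ for every bend $j$ that was unopened before the operation. In a clean gradient evaluation, each omitted bend has $u_j\le-1/4$ and $|z_j|<1/12$, so it vanishes near the point. With Lemma B.1(a), this has two consequences.

- As long as all operations are clean, the simulation under $\mathbb P_0$ coincides with the true run on Problem $0$.
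- As long as all operations are clean, the simulation under $\mathbb P_k$ coincides with the true run on Problem $k$, up to and including the step that opens bend $k$.

*Step 2: the directions stay hidden.* Fix $j$ and condition on all randomness except $a_j$. Until bend $j$ is opened, the simulated answers depend on $a_j$ only through its inner products with the $y$-components of the named points and vectors. Up to and including the opening step there are at most $2n$ such components, and each is determined by the earlier inner products.

Orthonormalize them in order. The inner products of $a_j$ with the resulting unit vectors are conditionally $N(0,m/d)$. So the projection of $a_j$ onto their span has expected squared norm at most $2nm/d$. By Markov's inequality and a union bound over $j$, all operations are clean with probability at least

$$1-\frac{2nm^2D^2}{d\,r^2}.$$

Take $d$ large. With $\mathbb P_0$-probability at least $3/4$, the vectors are then regular, all operations are clean, (2) holds for $G$, and accuracy $\lambda m$ is reached. Call this event $\mathcal G$. By Lemma B.1(c), all bends are opened on $\mathcal G$.

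*Step 3: some bump is tested too little.* An evaluation *uses* coordinate $k$ of its sample if its point has $u_k\in[-1,2]$. Each evaluation uses at most one coordinate, and its answer does not depend on the others. Put $N=\lfloor4n/m\rfloor$. Fewer than $m/4$ coordinate indices are used in more than $N$ evaluations.

Let $\mathcal E_k$ be the event that, in the simulation,

- the vectors are regular and bend $k$ is opened;
- all operations up to and including the opening step are clean;
- at most $N$ of these operations use coordinate $k$; and
- inequality (13) holds.

By Lemma B.2, at least $m/2$ of the events $\mathcal E_k$ occur on $\mathcal G$. Hence some $k$ satisfies

$$\mathbb P_0(\mathcal E_k)\ge3/8 .$$

On $\mathcal E_k$, the simulation under $\mathbb P_k$ agrees with the true run on Problem $k$ through the iterate $x_{i_k}$. Since $1/8>2\eta$, (12) and (13) show that this run violates (2). Reliability gives

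$$\mathbb P_k(\mathcal E_k)\le\delta .$$

*Step 4: change of measure.* Assign a value to the $k$th coordinate of a sample only when it is first used, taking the next entry of an independent, identically distributed list. The event $\mathcal E_k$ is then determined by the first $N$ entries of the list and by independent randomness that has the same law under $\mathbb P_0$ and $\mathbb P_k$. The data processing inequality for relative entropy gives

$$N\,\mathrm{KL}(\pi_0\|\pi_1)\ge\tfrac38\log(1/\delta)-\log2\ge\tfrac1{14}\log(1/\delta),$$

where the last step uses $\delta\le1/10$. Since $N\le4n/m$, the lemma follows. ∎

### B.4 Proofs of the Theorems

Replace each sample function $f(x;\xi)$ by $\Lambda f(x/w;\xi)$, where

$$\Lambda=\frac{\varepsilon}{\lambda m},\qquad w^2=\frac{\Lambda\nu}\mu=\frac{\varepsilon}{72m^2\mu}.$$

By Lemma B.1, the rescaled objectives are $\mu$-strongly convex, have $CKm^2\mu$-Lipschitz gradients, and have initial gap at most $19\varepsilon$. An accuracy $\varepsilon$, a tolerance $\eta$ and a noise level $\sigma$ correspond in normalized units to

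$$\lambda m,\qquad \frac{\lambda m\eta}{\varepsilon},\qquad \frac{\sigma w}\Lambda=\lambda\sqrt{\frac B{72}}. \tag{14}$$

**Proof of Theorem 3.2.** For a small absolute constant $c'\le1$, choose

$$m=\Big\lfloor\min\Big\{c'\max\{\sqrt{c_1\kappa},\kappa^{1/3}\},\frac\varepsilon\eta\Big\}\Big\rfloor,\qquad K=2\min\Big\{\frac1{c_1},m\Big\},\qquad s=\frac\lambda2\sqrt{\frac B{72}} .$$

For $\kappa,B\ge C$ we have $m\ge1$ and $s\ge2$. Also $Km^2\le2c'^2\kappa$, so the objectives have $L/2$-Lipschitz gradients if $c'$ is small. By (14), the normalized tolerance is at most $\lambda<1/32$.

Let $\pi_0$ and $\pi_1$ be the distributions on $\{-s,s\}$ with means $0$ and $1$. The bumps have disjoint supports and $|h'|\le1$, so the normalized gradient noise is at most $s+1\le2s$. By (14), all the rescaled problems belong to $\mathcal P$. Moreover

$$\mathrm{KL}(\pi_0\|\pi_1)=-\tfrac12\log(1-s^{-2})\le s^{-2}.$$

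Lemma B.3 gives $n\ge ms^2\log(1/\delta)/56$, which is the stated bound.

After rescaling, the noise terms have Hessians bounded by $Csm\mu$. If $B\le\kappa$, then $sm\le c'\kappa$. For small $c'$, every sample function therefore has an $L$-Lipschitz gradient. ∎

Corollary 3.3 follows by comparing Theorems 3.1 and 3.2.

**Proof of Theorem 3.4.** The level set condition in Assumptions A.1 holds in every phase with the given $R$. The proof of Theorem 3.1 therefore applies, and summing (11) gives the upper bound.

For the lower bound, use the construction above with $\mu=100\varepsilon/R^2$. Add the convex term

$$W(x)=\tfrac L4\big(\|x\|-R/4\big)_+^2$$

to every rescaled sample function. Its gradient is $L/2$-Lipschitz, so the objectives remain $L$-smooth.

The term $W$ is nonnegative and does not depend on the $a_k$ or on $\xi$. It vanishes at the origin. It also vanishes at the rescaled point $\bar x$ from the proof of Lemma B.1(c), whose norm is at most $12\sqrt3\,mw<R/4$. Hence Lemma B.1(c) and the proofs of Lemmas B.2 and B.3 are unaffected.

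Each objective satisfies $F^*\le0$ and $F\ge W-19\varepsilon$. If $F(x)\le F^*+2\Delta_0$, then $W(x)\le3\Delta_0\le3LR^2/200$, and so $\|x\|\le R/2$. The problems thus belong to the stated class, and the lower bound follows. ∎

**Proof of Theorem 3.5.** For a small absolute constant $c'$, choose

$$s^2=c'B,\qquad K=2s^2,\qquad m=\big\lfloor\sqrt{\kappa/B}\,\big\rfloor\ge1 .$$

Then $Km^2\le2c'\kappa$. If $B\ge C/c_1$ with $C$ large enough, we also have $s\ge2$ and $K\ge1/c_1$.

Let $\pi_0$ be the point mass at $0$. Let $\pi_1$ put mass $s^{-2}$ at $s^2$ and the rest at $0$. Every sample function is now $G$, $G_{k,0}$ or $G_{k,K/2}$. By Lemma B.1(b), after rescaling each of them is $\mu$-strongly convex with an $L$-Lipschitz gradient. The normalized gradient variance is at most $s^2$, so by (14) the variance bound holds for small $c'$. Finally,

$$\mathrm{KL}(\pi_0\|\pi_1)=-\log(1-s^{-2})\le2s^{-2}.$$

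Lemma B.3 gives $n\ge ms^2\log(1/\delta)/112\ge c\sqrt{\kappa B}\,\log(1/\delta)$. ∎
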